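# Exact Symplectic Scans: Sharp limits on generators and particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson-Algebraic Parallel Scan (PAPS) proposes to evaluate long Hamiltonian trajectories in logarithmic depth by keeping every update inside one finite-dimensional Lie group of symplectomorphisms. We ask how much such a group can hold, and answer exactly in two senses. **(i) Generators.** With $n$ degrees of freedom, the largest space of Hamiltonians of degree at most $r\ge3$ that fits in one group has dimension $\binom{n+r}{n}+\binom{n+r-1}{n-1}+n$, out of $\binom{2n+r}{r}$. If brackets must also have degree at most $r$, the maximum is $\binom{n+r}{n}+n^2+n$, and we classify the maximizers. **(ii) Particles.** An analytic group of any finite dimension can move at most $n+1$ particles independently. Any $N\ge n+2$ particles obey at least $N-2$ constraints. Both numbers are sharp, and for $n\ge2$ the algebras that reach $n+1$ particles are locally the maximizers just classified. The bound $n+1$ halves the one supplied by the Borovik–Cherlin theorem for algebraic actions. It yields an approximation error floor independent of the degree, the group and the number of steps.

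## 1 Introduction

A parallel scan computes all prefixes of an $M$-fold associative product in $\mathcal O(\log M)$ rounds (Blelloch, 1990). Composition of maps is always associative, so the difficulty for Hamiltonian flows lies in storage: a long composite must have a description of fixed size. PAPS (Anonymous, n.d.) addresses this by drawing the generators from polynomials of degree at most $r$ and discarding the higher-degree terms of each Poisson bracket. It claims that the resulting updates form a finite-dimensional Lie group, are exactly symplectic, and approximate all sufficiently smooth Hamiltonian flows.

The truncated bracket is not a Lie bracket (Section 2), but the design still raises a natural question. There are exactly symplectic Lie groups of arbitrarily large dimension on a fixed phase space, and one of them might serve instead. *How many generators can the best such group retain, and how many particles can it steer?* We make two contributions.

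**(1) The Exact Number of Generators.** For every $n$ and every $r\ge3$, we determine how much of the polynomial hypothesis space can be retained. For fixed $n$, its dimension falls from order $r^{2n}$ to order $r^n$.

**(2) The Exact Number of Particles.** One group can steer $n+1$ particles and no more. The least possible number of constraints on $N$ particles is $0$ for $N\le n+1$ and $N-2$ afterwards.

We write $z=(q,p)\in\mathbb R^{2n}$ and $\{f,g\}=\sum_i(\partial_{q_i}f\,\partial_{p_i}g-\partial_{p_i}f\,\partial_{q_i}g)$. The Hamiltonian vector field is $X_g=\{\cdot,g\}$, and $\Phi_{\epsilon,g}$ is its time-$\epsilon$ flow. The polynomials of degree at most $r$ form the space $P_{\le r}$. We write $P_{\le r}(q)$, for example, to restrict the variables.

**Problem Formulation: One Group, One Dictionary.** As in PAPS, a dictionary $\mathbf g=(g_1,\dots,g_M)$ defines the walk
$$\mathcal W_{\mathbf g}=\Phi_{\epsilon,g_M}\circ\cdots\circ\Phi_{\epsilon,g_1}.$$
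The architecture fixes a linear space $U$ of generators, and a coefficient network chooses each $g_m\in U$. The same walk then acts on $N$ points. These may be particles or different initial conditions of one system. We optimize over all admissible $U$.

## 2 Scannable Spaces of Hamiltonian Generators

**Why truncation does not suffice.** Let $\{f,g\}_r$ denote the bracket with terms of degree above $r\ge3$ removed. For $f=p_1$, $g=q_1^r$ and $h=q_1^2p_1$,
$$\{f,\{g,h\}_r\}_r+\{g,\{h,f\}_r\}_r+\{h,\{f,g\}_r\}_r=0+2r\,q_1^r+r(r-1)\,q_1^r\ne0 .$$
The Jacobi identity fails, so we use the untruncated bracket throughout.

> **Definition 2.1** (Scannable space). A linear space of real-analytic Hamiltonians on $\mathbb R^{2n}$ is *scannable* if the Lie algebra that it generates under $\{\cdot,\cdot\}$ is finite-dimensional.

*Intuition.* If the flows of $U$ are one-parameter subgroups of a Lie group acting on phase space, their vector fields lie in a finite-dimensional Lie algebra. A vector field determines its Hamiltonian up to a constant, so $U$ is scannable. Our upper bounds use only this necessary condition.

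> **Definition 2.2** (Two model spaces). For $r\ge1$, the *affine–kick algebra* and the *triangular space* are
> $$\mathfrak a_r=P_{\le r}(q)\oplus\bigoplus_{j=1}^nP_{\le1}(q)\,p_j,\qquad U_r=P_{\le r}(q)\oplus\bigoplus_{j=1}^n\big(P_{\le r-1}(q_1,\dots,q_{j-1})\oplus\mathbb Rq_j\big)p_j .$$

Counting monomials gives
$$\dim\mathfrak a_r=\binom{n+r}{n}+n^2+n,\qquad \dim U_r=\binom{n+r}{n}+\binom{n+r-1}{n-1}+n .$$

The space $\mathfrak a_r$ is closed under the bracket. To see that $U_r$ is scannable for $r\ge2$, give $q_j$ the weight $r^{j-1}$ and let $\deg_w$ be the weighted degree. Put
$$\mathfrak t_r=\Big\{V(q)+\sum_jb_j(q)p_j\ :\ \deg_wV\le r^n,\ \deg_wb_j\le r^{j-1}\Big\}.$$
The operators $b_j\partial_{q_j}$ do not raise $\deg_w$. Hence $\mathfrak t_r$ is a finite-dimensional Lie algebra, and it contains $U_r$.

## 3 Lie Group Walks on Many Particles

**Exact scans for the model spaces.** Let a pair $(\varphi,V)$ act by the symplectomorphism
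$$(q,p)\longmapsto\big(\varphi(q),\ D\varphi(q)^{-\top}(p-\nabla V(q))\big).$$
These maps compose by the rule
$$(\varphi_2,V_2)\circ(\varphi_1,V_1)=(\varphi_2\circ\varphi_1,\ V_1+V_2\circ\varphi_1).\tag{1}$$
For $\mathfrak a_r$, take $\varphi$ invertible affine and $\deg V\le r$. For $\mathfrak t_r$, take $\varphi_j=\alpha_jq_j+b_j(q_1,\dots,q_{j-1})$ with $\alpha_j>0$, $\deg_wb_j\le r^{j-1}$ and $\deg_wV\le r^n$. In both cases (1) is a group law on finitely many coefficients, so it can be scanned without truncation.

**What can a shared walk move?** For a Lie algebra $\mathfrak g$ of Hamiltonians and a configuration $\mathbf z=(z_1,\dots,z_N)$, the available velocities form the space
$$\mathfrak g(\mathbf z)=\{(X_g(z_1),\dots,X_g(z_N)):g\in\mathfrak g\}\subset\mathbb R^{2nN}.$$

> **Definition 3.1** (Defect). The $N$-particle defect is $\delta_N(\mathfrak g)=2nN-\max_{\mathbf z}\dim\mathfrak g(\mathbf z)$.

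By analyticity the maximum is attained on a dense open set. There, by Frobenius' theorem, $\delta_N$ counts the independent local quantities conserved by all flows of $\mathfrak g$. We say that $\mathfrak g$ *steers $N$ particles* if $\delta_N(\mathfrak g)=0$.

## 4 Theoretical Findings

All proofs are in the appendix.

> **Theorem 4.1** (Generators). *Let $n\ge1$ and $r\ge3$.*
>
> *(a) Every scannable $U\subset P_{\le r}$ satisfies $\dim U\le\dim U_r$.*
>
> *(b) Every Lie subalgebra $\mathfrak g\subset P_{\le r}$ satisfies $\dim\mathfrak g\le\dim\mathfrak a_r$. Equality holds if and only if a real linear symplectic change of coordinates takes $\mathfrak g$ to $\mathfrak a_r$, or $(n,r)=(1,3)$ and $\mathfrak g=P_{\le2}$.*

Part (a) allows brackets to reach any finite degree. For fixed $n$, this freedom adds only $\mathcal O(r^{n-1})$ generators. The next result drops the restriction to polynomials.

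> **Theorem 4.2** (Particles). *Let $\mathfrak g$ be a finite-dimensional Lie algebra of real-analytic Hamiltonians on $\mathbb R^{2n}$. Then*
> $$\delta_N(\mathfrak g)\ge N-2\qquad\text{for every }N\ge n+2 .$$
> *Equality holds for $\mathfrak t_r$ whenever $r\ge N$. For $N\le n+1$, one has $\delta_N(\mathfrak a_3)=0$.*

The smallest possible defect thus jumps from $0$ to $n$ when the $(n+2)$-nd particle is added. Just below this threshold, the algebra of Theorem 4.1(b) reappears.

> **Theorem 4.3** (Rigidity). *Let $n\ge2$, and let $\mathfrak g$ be as in Theorem 4.2 and contain the constants. If $\mathfrak g$ steers $n+1$ particles, then around every point of a dense open set there are analytic Darboux coordinates in which $\mathfrak g=\mathfrak a_r$ for some $r\ge3$.*

The constraints of Theorem 4.2 vary with $\mathfrak g$, so one might hope that their effect fades as the group grows. For continuous coefficient networks it does not.

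> **Theorem 4.4** (Error floor). *Let $\mathfrak g$ be as in Theorem 4.2. Fix $N\ge n+2$, a configuration $\mathbf z$, and a cube $C=\mathbf z+[-\rho,\rho]^{2nN}$ with $\rho>0$. Let $F:C\to\mathbb R^{2nN}$ be continuous, with each $F(\mathbf y)$ the image of $\mathbf z$ under some walk with generators in $\mathfrak g$. Then for some $\mathbf y\in C$, at least $N-2$ coordinates of $F(\mathbf y)-\mathbf y$ have absolute value at least $\rho$. In particular,*
> $$\frac1N\sum_{i=1}^N\|F_i(\mathbf y)-y_i\|^2\ge\Big(1-\frac2N\Big)\rho^2 .$$

> **Corollary 4.5** (No universal exact scan). *Fix $s\ge2$, $R,T>0$, and a compact $K\subset\mathbb R^{2n}$ with at least $n+2$ points. Put $\mathcal H_{R,s}=\{H:\|H\|_{C^s}\le R\}$. There is $c=c(n,s,R,T,K)>0$ such that*
> $$\sup_{H\in\mathcal H_{R,s}}\ \sup_{z\in K}\|\mathcal W_{\mathbf g(H)}(z)-\Phi_{T,H}(z)\|\ge c$$
> *for every $\mathfrak g$ as in Theorem 4.2, every $M$ and $\epsilon$, and every continuous map $H\mapsto\mathbf g(H)\in\mathfrak g^M$ whose walks are defined on $K$.*

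The three properties claimed for PAPS (its Proposition 3.1, Theorem 4.1 and Proposition 4.2) are therefore incompatible for any model whose dictionary is shared across initial conditions and depends continuously on the target. A dictionary that varies with the initial condition falls outside the corollary. In that case, symplecticity of the individual walks no longer implies symplecticity of the predicted map.

## 5 Related Work

**Generic Multiple Transitivity.** Steering $N$ particles is the infinitesimal form of generic $N$-transitivity (Popov, 2007). Freitag & Moosa (2021) proved the conjecture of Borovik & Cherlin (2008) for algebraic actions in characteristic zero: in dimension $d$, generic $(d+2)$-transitivity forces the projective group, and nothing higher occurs. On phase space this gives $2n+2$, the best earlier bound known to us. Theorems 4.2 and 4.3 give the sharp symplectic value and its equality case, without assuming algebraicity. Our use of minimal ideals and parabolic subalgebras follows the standard approach of that subject.

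**Finite-Dimensional Hamiltonian Algebras.** Time-dependent Hamiltonians with values in a finite-dimensional algebra are known as Lie–Hamilton systems. Ballesteros et al. (2013) construct their many-particle invariants from Casimir elements, and the invariants in the first two cases of Lemma A.4 are of this familiar kind. Alekseevsky & Santi (2018) classify transitive algebras in dimension four under additional assumptions, and record Kruglikov's observation that their dimension is unbounded. Bruschi et al. (2024) and Heib et al. (2025) give finiteness criteria for bosonic generators. Lyakhov (2026) decides finiteness for planar polynomial vector fields and discusses simultaneous steering. We know of no earlier solution of the extremal problems in Theorem 4.1. The idea of treating extremal subspaces through Borel fixed points is borrowed from Draisma et al. (2006).

**Truncation and Parallel Models.** It is well known that truncation can destroy the Jacobi identity; see Viscondi et al. (2015) for Fourier modes. Jets at a fixed point do form finite-dimensional groups, which underlie the Lie methods of Dragt & Finn (1976), but a truncated jet is generally symplectic only to finite order. Heo et al. (2026) study how depth increases the expressivity of parallel sequence models. Our bounds concern one exactly symplectic group.

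## 6 Worked Examples

The following values come directly from Theorem 4.1; we report no experiments. The bold row corresponds to the default degree of PAPS and the phase space of one atom.

| $n$ | $r$ | $\dim P_{\le r}$ | Largest scannable subspace | Largest subalgebra |
|---|---|---|---|---|
| 1 | 5 | 21 | 8 | 8 |
| 2 | 5 | 126 | 29 | 27 |
| **3** | **5** | **462** | **80** | **68** |
| 3 | 10 | 8008 | 355 | 298 |

**Molecules.** In Algorithm 3 of PAPS, the state has a particle index and the coefficient table has none. An exact scan that shares one-particle generators in this way has $n=3$, so it steers at most four atoms. At least 3 directions of motion are unavailable for methane, and at least 19 for aspirin.

**Bosonic generators.** Both maximal dimensions in Theorem 4.1 also hold for Hermitian polynomials in $n$ quantum modes, with bracket $-i[\cdot,\cdot]$. The upper bounds use only top-degree symbols, which form a graded Lie algebra under the Poisson bracket. They are attained because Weyl quantization preserves brackets between Hamiltonians that are affine in $p$.

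## 7 Conclusion

For fixed $n$, an exactly symplectic scan retains about the square root of the number of polynomial coefficients, and it steers at most $n+1$ particles. Explicit groups attain both limits. Passing them requires leaving a single finite-dimensional group, and a small departure already removes the particle limit. By polynomial interpolation, a kick $p\mapsto p-\nabla V(q)$ followed by a drift $q\mapsto q+\nabla W(p)$ sends any finite configuration with distinct positions to any target with distinct momenta.

## References

- Anonymous. Poisson-Algebraic Parallel Scan: A fast symplectic framework for neural Hamiltonians. Manuscript, n.d.
- D. Alekseevsky, A. Santi. Homogeneous symplectic 4-manifolds and finite dimensional Lie algebras of symplectic vector fields on the symplectic 4-space. arXiv:1803.08750, 2018.
- Á. Ballesteros, J. Cariñena, F. Herranz, J. de Lucas, C. Sardón. From constants of motion to superposition rules for Lie–Hamilton systems. *J. Phys. A*, 2013.
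- G. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
- A. Borovik, G. Cherlin. Permutation groups of finite Morley rank. In *Model Theory with Applications to Algebra and Analysis*, vol. 2, 2008.
- D. Bruschi, A. Xuereb, R. Zeier. Deciding finiteness of bosonic dynamics with tunable interactions. arXiv:2401.00069, 2024.
- A. Dragt, J. Finn. Lie series and invariant functions for analytic symplectic maps. *J. Math. Phys.*, 1976.
- J. Draisma, H. Kraft, J. Kuttler. Nilpotent subspaces of maximal dimension in semisimple Lie algebras. *Compositio Math.*, 2006.
- J. Freitag, R. Moosa. Bounding nonminimality and a conjecture of Borovik–Cherlin. arXiv:2106.02537, 2021.
- T. Heib, A. Goia, S. Baghiyan, R. Zeier, D. Bruschi. Finite-dimensional Lie algebras in bosonic quantum dynamics: The single-mode case. arXiv:2511.06940, 2025.
- G. Heo, T. Ngotiaoco, K. Irie, S. Gershman, B. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.
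- D. Lyakhov. An algorithmic criterion for finite-dimensionality of Lie algebras of planar polynomial vector fields. arXiv:2612.26469, 2026.
- T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 1966.
- V. Popov. Generically multiple transitive algebraic group actions. In *Algebraic Groups and Homogeneous Spaces*, 2007. arXiv:math/0409024.
- T. Viscondi, I. Caldas, P. Morrison. A method for Hamiltonian truncation: A four-wave example. arXiv:1509.09247, 2015.

# A Appendix

Section A.1 proves Theorem 4.1 by degenerating an algebra to one whose monomials can be counted. Sections A.2 and A.3 prove Theorems 4.2 and 4.3 through the action on a minimal ideal. Section A.4 proves the error floor.

| Symbol | Meaning |
|---|---|
| $S^d$ | Complex homogeneous polynomials of degree $d$ in $(q,p)$ |
| $S^d(L)$ | Those that are polynomials in the linear forms $L\subset S^1$ |
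| $E$ | $\sum_iq_ip_i$; the operator $\{\cdot,E\}$ multiplies $q^\alpha p^\beta$ by $\lvert\alpha\rvert-\lvert\beta\rvert$ |
| $B$ | Borel subgroup of $\mathrm{Sp}(2n,\mathbb C)$ fixing the flag given by the order $q_1,\dots,q_n,p_n,\dots,p_1$ |
| $\mathfrak b\subset S^2$ | Its Lie algebra, spanned by $q_iq_j$ and $q_ip_j$ with $i\le j$ |

## A.1 Counting Generators

A *graded algebra* will mean a finite-dimensional space $\mathfrak h=\bigoplus_d\mathfrak h_d$ with $\mathfrak h_d\subset S^d$ and $\{\mathfrak h_a,\mathfrak h_b\}\subset\mathfrak h_{a+b-2}$.

For a finite-dimensional Lie algebra $\mathfrak g$ of polynomials, let $\operatorname{gr}_d\mathfrak g$ be the complex span of the degree-$d$ parts of elements of $\mathfrak g\cap P_{\le d}$. Then $\operatorname{gr}\mathfrak g$ is a graded algebra, and
$$\dim(\mathfrak g\cap P_{\le r})=\sum_{d\le r}\dim\operatorname{gr}_d\mathfrak g.\tag{2}$$

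**Lemma A.1** (Degeneration). *Some limit of $\mathrm{Sp}(2n,\mathbb C)$-conjugates of $\operatorname{gr}\mathfrak g$ is a $B$-stable graded algebra with the same dimension in every degree.*

*Proof.* Graded algebras with prescribed dimensions form a closed invariant subvariety of a product of Grassmannians. The orbit closure of $\operatorname{gr}\mathfrak g$ is therefore projective, and it is the same in the Zariski and Euclidean topologies. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Apply this to $B$. $\square$

Let $\mathfrak h$ be a $B$-stable graded algebra of top degree $m\ge3$. A variable *occurs* in $\mathfrak h_a$ if some element of $\mathfrak h_a$ depends on it. The derivatives of order $a-1$ of elements of $\mathfrak h_a$ span a $B$-stable subspace $L\subset S^1$, and $\mathfrak h_a\subset S^a(L)$. Every $B$-stable subspace of $S^1$ belongs to the flag. Consequently:

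**(F)** If a variable occurs in $\mathfrak h_a$, so does every earlier variable in the order $q_1,\dots,q_n,p_n,\dots,p_1$.

Let $d_j$ be the largest $d\ge3$ such that $q_j$ occurs in $\mathfrak h_d$, and set $d_j=2$ if there is none. By (F), $m=d_1\ge\dots\ge d_n$.

**Lemma A.2** (Triangular shape). *If $d_j\ge3$, then $q_1^{d_j-1}q_j\in\mathfrak h$. For $a\ge3$, every element of $\mathfrak h_a$ is a combination of monomials of two types:*

- *(I) $q^\alpha$, where every variable $q_i$ present has $d_i\ge a$;*
- *(II) $q^\beta p_j$, where $d_j\ge3$ and every variable $q_i$ present has $d_i\ge a+d_j-2$.*

*In particular, $q^\beta$ in type (II) involves only $q_1,\dots,q_{j-1}$.*

*Proof.* The module $S^m$ is irreducible with highest weight vector $q_1^m$, so $q_1^m\in\mathfrak h_m$. For $f\in\mathfrak h_a$ with $a\ge3$,
$$mq_1^{m-1}\partial_{p_1}f=\{q_1^m,f\}\in\mathfrak h_{m+a-2}=0 .$$
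Thus $p_1$ does not occur in degrees $a\ge3$. On these degrees, bracketing with the elements $q_1p_1$, $q_1p_j$ and $q_1q_j$ of $\mathfrak b$, for $j\ge2$, gives up to sign
$$q_1\partial_{q_1},\qquad q_1\partial_{q_j},\qquad q_1\partial_{p_j}.$$

Let $j\ge2$ and $d=d_j\ge3$. Stability under the first operator shows that $\mathfrak h_d$ is spanned by elements $q_1^{d-e}\phi$, with $\phi$ homogeneous of degree $e$ in the remaining variables. Some such $\phi$ depends on $q_j$. Applying $e-1$ suitable operators of the other two kinds gives $q_1^{d-1}\ell\in\mathfrak h_d$, where $\ell$ is linear with nonzero $q_j$-coefficient. The monomials of $q_1^{d-1}\ell$ have distinct weights under the diagonal torus of $B$. Hence $q_1^{d-1}q_j\in\mathfrak h_d$.

Now suppose that $f\in\mathfrak h_a$, with $a\ge3$, depends on $p_j$. Then $j\ge2$, and $d_j\ge3$ by (F). We have
$$q_1^{d_j-1}\partial_{p_j}f=\{q_1^{d_j-1}q_j,f\}\in\mathfrak h_e,\qquad e=a+d_j-2>d_j .$$
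The variable $q_j$ does not occur in $\mathfrak h_e$, so by (F) no momentum does. Therefore $\partial_{p_j}f$ involves only variables $q_i$ with $d_i\ge e$. Every monomial of $f$ containing a momentum thus has type (II). The other monomials have type (I) by the definition of $d_i$. Finally, $d_i\ge e>d_j$ forces $i<j$. $\square$

*Proof of Theorem 4.1(a).* Let $\mathfrak g$ be the Lie algebra generated by $U$, and take $\mathfrak h$ from Lemma A.1. By (2), it suffices to bound $\sum_{d\le r}\dim\mathfrak h_d$.

The complexification of $U_r$ contains $S^0$ and $S^1$, and its quadratic part is $\mathfrak b$. By Lemma A.2 it contains $\mathfrak h_a$ for $3\le a\le r$. Any excess must therefore come from degree two.

By torus stability, $\mathfrak h_2$ lies in the span of $\mathfrak b$ and of those monomials $q_jp_i$ ($i<j$) and $p_ip_j$ ($i\le j$) that belong to $\mathfrak h_2$. Assign to them distinct cubic monomials of $U_r$:
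$$q_jp_i\mapsto q_i^2p_j,\qquad p_ip_j\mapsto q_i^2q_j .$$
We claim that an assigned monomial has coefficient zero in every $f=V(q)+\sum_lb_l(q)p_l\in\mathfrak h_3$. By Lemma A.2, the coefficient of $p_i$ in any element of $\mathfrak h_3$ is independent of $q_i$.

- Suppose $q_jp_i\in\mathfrak h_2$. Then $\{f,q_jp_i\}=q_j\partial_{q_i}f-p_i\partial_{p_j}f$ lies in $\mathfrak h_3$. Its $p_i$-coefficient is $q_j\partial_{q_i}b_i-b_j=-b_j$. So $b_j$ has no term $q_i^2$.
- Suppose $p_ip_j\in\mathfrak h_2$. Then $\{f,p_ip_j\}=p_j\partial_{q_i}f+p_i\partial_{q_j}f$ lies in $\mathfrak h_3$. In its part linear in $p$, the $p_i$-coefficient is a nonzero multiple of $\partial_{q_j}V$. So $V$ has no term $q_i^2q_j$.

Each extra quadratic dimension thus costs a cubic dimension, and the total is at most $\dim U_r$. $\square$

*Proof of Theorem 4.1(b).* First suppose $\mathfrak g\subset P_{\le2}$. We have
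$$\dim\mathfrak a_r-\dim P_{\le2}\ \ge\ \binom{n+2}{3}-\binom{n+1}{2}=\binom{n+1}{3}\ \ge\ 0,$$
with equality throughout exactly when $(n,r)=(1,3)$. This settles that case. Otherwise take $\mathfrak h$ from Lemma A.1. Its top degree $m$ satisfies $3\le m\le r$.

*Step 1: the bound.* Let $\mathcal M$ consist of all monomials of types (I) and (II) in degrees $3,\dots,m$, together with the monomials $p_ip_j$ ($i\le j$) that lie in $\mathfrak h_2$. Then
$$\dim\mathfrak h\le\dim\mathfrak a_2+|\mathcal M|.$$
It suffices to inject $\mathcal M$ into the monomials in $q$ of degrees $3,\dots,m$, of which there are $\dim\mathfrak a_m-\dim\mathfrak a_2$. Define
$$\iota(q^\alpha)=q^\alpha,\qquad\iota(q^\beta p_j)=q^\beta q_j^{d_j-1},\qquad\iota(p_ip_j)=q_i^{m-1}q_j .$$
In a monomial of degree $e$, call a variable $q_l$ *heavy* if $d_l\ge e$, and *light* otherwise.

- An image of the first kind has only heavy variables.
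- An image of the second kind, coming from degree $a$, has degree $e=a+d_j-2$. The variables of $q^\beta$ are heavy, which forces $e\le m$. There is exactly one light variable, $q_j$, and its exponent is $d_j-1\ge2$.
- An image of the third kind has only light variables. Indeed, if $d_i=m$, then $\mathfrak h_m$ contains $\{q_1^{m-1}q_i,p_ip_j\}$, a nonzero multiple of $q_1^{m-1}p_j$. But type (II) is impossible in degree $m$. Hence $d_j\le d_i<m$.

The three kinds of image are disjoint, and within each kind the image determines its source. Thus $\iota$ is injective and $\dim\mathfrak g\le\dim\mathfrak a_m\le\dim\mathfrak a_r$.

*Step 2: equality for the limit.* Suppose $\dim\mathfrak g=\dim\mathfrak a_r$. Then $m=r$ and $\iota$ is onto. If $d_n<m$, the monomial $q_1^{m-1}q_n$ has a heavy variable and a light variable of exponent one, so it is not an image. Hence every $d_j$ equals $m$, and $\mathcal M$ contains only type (I) monomials. By dimension, $\mathfrak h=\mathfrak a_r\otimes\mathbb C$.

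*Step 3: undoing the limit.* Take conjugates $\mathfrak h^\nu$ of $\operatorname{gr}\mathfrak g$ converging to $\mathfrak a_r\otimes\mathbb C$, and choose $E_\nu\in\mathfrak h_2^\nu$ with $E_\nu\to E$. Put $D_\nu=\{\cdot,E_\nu\}$.

For large $\nu$, the eigenvalues of $D_\nu$ on $S^1$ lie near $\pm1$. Let $L_\nu$ be the $n$-dimensional sum of the generalized eigenspaces near $+1$. It is Lagrangian, because $D_\nu$ is skew for the bracket on $S^1$ and no two of these eigenvalues sum to zero.

Since $D_\nu$ is a derivation of the product, its spectral subspace in $S^d$ near $d$ is $S^d(L_\nu)$, for $d\le r$. Its spectral subspace in $S^2$ near $\{0,2\}$ is $L_\nu\cdot S^1$. The space $\mathfrak h_d^\nu$ is $D_\nu$-stable, and the eigenvalues on it converge to those of $\{\cdot,E\}$ on $\mathfrak h_d$. Comparing dimensions, for large $\nu$ we get
$$\mathfrak h_2^\nu=L_\nu\cdot S^1,\qquad\mathfrak h_d^\nu=S^d(L_\nu)\quad(3\le d\le r).$$
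So $\operatorname{gr}\mathfrak g$ has this form for some Lagrangian $L$. The space $\operatorname{gr}_r\mathfrak g$ determines $L$ and is stable under complex conjugation, so $L$ is real. After a real linear symplectic change, $\operatorname{gr}\mathfrak g=\mathfrak a_r\otimes\mathbb C$.

*Step 4: removing lower-order terms.* Now $\mathfrak g$ contains $P_{\le1}$, and hence contains $\mathfrak a_2$ and $E$. For each homogeneous $V(q)$ of degree $d\le r$, it contains an element $V+f$ with $\deg f<d$. The component of this element with eigenvalue $d$ under $\{\cdot,E\}$ is $V$. Since $\mathfrak g$ is stable under this diagonalizable operator, $V\in\mathfrak g$. Thus $\mathfrak g=\mathfrak a_r$. $\square$

## A.2 Counting Particles

We use the standard fact that an irreducible complex linear Lie algebra is $\mathfrak s$ or $\mathfrak s\oplus\mathbb C\,\mathrm{Id}$, with $\mathfrak s$ semisimple or zero.

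**Lemma A.3** (Small orbits force small algebras). *Let $\mathfrak k\subset\mathfrak gl(V)$ be an irreducible complex linear Lie algebra, and let $0\ne v\in V$. Then $\dim\mathfrak k\le(\dim\mathfrak kv)^2$.*

*Proof.* If $\mathfrak s=0$, then $\dim V=1$ and the claim is clear. Otherwise let $G$ be the connected group with Lie algebra $\mathfrak s$. Its unique closed orbit $Y\subset\mathbb P(V)$ is the orbit of a highest weight line $[v_0]$. Put $j=\dim Y$.

The closure of $G[v]$ contains $Y$. If $[v]\notin Y$, then $\dim\mathfrak sv\ge\dim G[v]\ge j+1$. If $[v]\in Y$, then $v\in\mathfrak sv$ because the highest weight is nonzero, so $\dim\mathfrak sv=j+1$. In either case $\dim\mathfrak kv\ge j+1$.

Write $\mathfrak s=\mathfrak u^-\oplus\mathfrak l\oplus\mathfrak u$, where $\mathfrak l\oplus\mathfrak u$ is a Levi decomposition of the parabolic stabilizer of $[v_0]$. Here $\dim\mathfrak u=j$, and $\mathfrak u^-\cong\mathfrak u^*$ as an $\mathfrak l$-module. The kernel of the action of $\mathfrak l$ on $\mathfrak u$ also centralizes $\mathfrak u^-$, so it is an ideal of $\mathfrak s$.

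This ideal is semisimple and stabilizes $[v_0]$, so it annihilates $v_0$. By irreducibility it annihilates $V$, and hence is zero. Therefore $\dim\mathfrak l\le j^2$, and $\dim\mathfrak k\le1+2j+j^2=(j+1)^2$. $\square$

Adding the constants to $\mathfrak g$ does not change $\delta_N$. If $\mathfrak g=\mathbb R$, then $\delta_N=2nN$, so assume $\mathfrak g\supsetneq\mathbb R$.

Extend a basis of $\mathfrak g$ holomorphically to a ball $\Omega\subset\mathbb C^{2n}$ about the origin, and put $\mathfrak g_{\mathbb C}=\mathfrak g\otimes\mathbb C$. By the identity theorem applied to minors, the maximal rank over $\Omega^N$ equals the maximal rank over $(\mathbb R^{2n})^N$. We may therefore compute $\delta_N$ holomorphically.

Choose an ideal $\mathfrak i$ of $\mathfrak g_{\mathbb C}$ that is minimal among those strictly containing $\mathbb C$, with basis $1,\mu_1,\dots,\mu_e$. Let $k\ge1$ be the generic rank of $\mu:\Omega\to\mathbb C^e$. For $f\in\mathfrak g_{\mathbb C}$,
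$$d\mu(X_f)=\{\mu,f\}=A_f\mu+b_f\tag{3}$$
with constant $A_f$ and $b_f$. The affine vector fields $x\mapsto A_fx+b_f$ form a Lie algebra $\mathfrak k$. By minimality of $\mathfrak i$, their linear parts act irreducibly.

**Lemma A.4** (Three alternatives). *For $N\ge3$, at least one of the following holds:*

1. *$\delta_N\ge N-2$;*
2. *$k\le n$ and $\delta_N\ge k(N-k)$;*
3. *$\mathfrak i$ is abelian, $e=k\le n$, and $\delta_N\ge kN-\dim\mathfrak k\ge k(N-k-1)$.*

*Proof.* In characteristic zero a minimal ideal is simple or abelian. Apply this to $\mathfrak i/\mathbb C\subset\mathfrak g_{\mathbb C}/\mathbb C$. Call a function on $\Omega^N$ *invariant* if all the diagonal fields $(X_f,\dots,X_f)$ annihilate it. If $c$ invariants have independent differentials somewhere, then they do so generically, and $\delta_N\ge c$.

*Simple case.* Here $\mathfrak i=\mathfrak s\oplus\mathbb C$, where $\mathfrak s=\{\mathfrak i,\mathfrak i\}$ is a simple ideal of $\mathfrak g_{\mathbb C}$. Take bases $(u_\alpha)$ and $(u^\alpha)$ of $\mathfrak s$ that are dual for its Killing form. Derivations are skew for this form, so
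$$I(z,w)=\sum_\alpha u_\alpha(z)u^\alpha(w)$$
is invariant. For generic $z$, the function $I(z,\cdot)$ is a nonzero element of $\mathfrak s$, and hence is nonconstant. The $N-1$ invariants $I(z_1,z_l)$, $l\ge2$, are independent, since only the $l$-th depends on $z_l$. Alternative 1 holds.

*Heisenberg case.* Suppose $\mathfrak i/\mathbb C$ is abelian but $\mathfrak i$ is not. The center of $\mathfrak i$ is an ideal of $\mathfrak g_{\mathbb C}$, so it equals $\mathbb C$. Thus the constant matrix $\Pi=(\{\mu_\alpha,\mu_\beta\})$ is invertible, and $\mu$ is a submersion.

The Jacobi identity gives $A_f\Pi+\Pi A_f^\top=0$. So each $A_f$ is skew for the form $\sigma$ with matrix $\Pi^{-1}$, and the functions
$$\sigma\big(\mu(z_2)-\mu(z_1),\ \mu(z_l)-\mu(z_1)\big),\qquad3\le l\le N,$$
are invariant. Where $\mu(z_1)\ne\mu(z_2)$, the $l$-th has nonzero differential in $z_l$, and the others do not depend on $z_l$. Alternative 1 holds.

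*Abelian case.* The $\mu_\alpha$ commute, so their differentials span isotropic subspaces and $k\le n$. At a generic configuration, the differential of $(\mu,\dots,\mu)$ has rank $kN$. By (3), it maps $\mathfrak g_{\mathbb C}(\mathbf z)$ onto a space of dimension at most $\dim\mathfrak k$. Hence
$$\delta_N\ge kN-\dim\mathfrak k.\tag{4}$$
The translations in $\mathfrak k$ form a subspace stable under the linear parts. This subspace is therefore $\mathbb C^e$ or $0$.

If it is $\mathbb C^e$, then (3) shows that $\mu$ is a submersion. So $e=k$ and $\dim\mathfrak k\le k^2+k$, which is alternative 3.

If it is $0$, then $\mathfrak k$ is isomorphic to its algebra of linear parts, and we claim that it has a common zero. If $\mathfrak k$ is semisimple or zero, this is Whitehead's lemma $H^1(\mathfrak k,\mathbb C^e)=0$. Otherwise $\mathfrak k$ has a central element with linear part $\mathrm{Id}$. That element has a unique zero, at which every field commuting with it vanishes.

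Move the common zero to the origin, and choose $z$ with $\mu(z)\ne0$. By (3), $\mathfrak k\mu(z)$ lies in the image of $d\mu_z$, which has dimension at most $k$. Lemma A.3 gives $\dim\mathfrak k\le k^2$, and (4) gives alternative 2. $\square$

*Proof of Theorem 4.2.* Let $N\ge n+2$. For $1\le k\le n$,
$$k(N-k-1)-(N-2)=(k-1)(N-k-2)\ge0 .$$
Every alternative of Lemma A.4 therefore gives $\delta_N\ge N-2$.

For sharpness, let $r\ge N$ and take $N$ points with distinct $q_1$-coordinates. We use Lagrange interpolation in $q_1$.

- The potentials $u(q_1)+\sum_{j\ge2}c_j(q_1)q_j$, with $\deg u\le N$ and $\deg c_j<N$, realize all $nN$ momentum velocities while fixing the positions.
- The Hamiltonians $b_j(q_1)p_j$, with $j\ge2$ and $\deg b_j<N$, realize all $(n-1)N$ velocities of $q_2,\dots,q_n$ while fixing $q_1$.
- The Hamiltonians $p_1$ and $q_1p_1$ add two independent $q_1$-directions.

All of these lie in $U_r\subset\mathfrak t_r$. The rank is at least $2nN-N+2$, so $\delta_N(\mathfrak t_r)=N-2$.

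Finally, take $n+1$ points whose positions are the vertices of a simplex, with barycentric coordinates $\lambda_0,\dots,\lambda_n$. The Hamiltonians $(Aq+b)\cdot p$ realize all position velocities. For $j\ne i$, the cubic $\lambda_i^2\lambda_j$ has differential $d\lambda_j$ at vertex $i$ and zero differential at every other vertex. These cubics realize all momentum velocities while fixing the positions. Thus $\delta_{n+1}(\mathfrak a_3)=0$, and forgetting particles gives the claim for smaller $N$. $\square$

## A.3 Rigidity

*Proof of Theorem 4.3.* Put $N=n+1\ge3$. Alternatives 1 and 2 of Lemma A.4 would give $\delta_N>0$. So alternative 3 holds, and
$$0\ge k(n+1)-\dim\mathfrak k\ge k(n-k).$$
Hence $e=k=n$, and $\mathfrak k$ is the full affine algebra of $\mathbb C^n$.

*Complex normal form.* Choose $z_0$ at which $d\mu$ has rank $n$, and put $q=\mu-\mu(z_0)$. By the Carathéodory–Jacobi–Lie theorem, $n$ commuting analytic functions with independent differentials extend locally to analytic Darboux coordinates $(q,p)$. Equation (3) says that $\partial_pf$ is affine in $q$. Every $f\in\mathfrak g_{\mathbb C}$ therefore has the form
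$$f=(Aq+b)\cdot p+V(q),$$
and every pair $(A,b)$ occurs.

Choose an element $q\cdot p+V_0(q)$ with $V_0(0)=0$, and put $W(q)=\int_0^1V_0(tq)\,dt/t$. Then $q\cdot\nabla W=V_0$. Taking $p+\nabla W$ as the new momentum turns this element into $E$.

The operator $\{\cdot,E\}$ has eigenvalue $-1$ on $b\cdot p$, eigenvalue $0$ on $Aq\cdot p$, and eigenvalue $d$ on the degree-$d$ Taylor component of $V$. A nonzero polynomial in this operator annihilates the finite-dimensional space $\mathfrak g_{\mathbb C}$. So every element has finitely many eigencomponents, and each of them lies in $\mathfrak g_{\mathbb C}$.

It follows that $\mathfrak g_{\mathbb C}$ is the sum of all $(Aq+b)\cdot p$ and a graded space of polynomials in $q$. That space is stable under $\mathfrak{gl}_n$, which acts irreducibly in each degree, and under differentiation. It therefore consists of all polynomials in $q$ up to some degree $r\ge1$, and $\mathfrak g_{\mathbb C}=\mathfrak a_r\otimes\mathbb C$.

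For $n\ge2$ we have $\dim\mathfrak a_2-1=n(n+1)+n(n+3)/2<2n(n+1)$. Since $\delta_{n+1}=0$, this forces $r\ge3$.

*Return to real coordinates.* An ideal of $\mathfrak a_r\otimes\mathbb C$ is stable under all partial derivatives. If it strictly contains $\mathbb C$, it therefore contains a nonzero linear form. If that form involves $p_j$, bracketing with $q_j^2$ gives a nonzero multiple of $q_j$. So the ideal contains a nonzero linear form in $q$, and then all of them by $\mathfrak{gl}_n$-stability.

Thus $\mathfrak i$ is the unique minimal ideal above $\mathbb C$, and it is stable under the complex conjugation of $\mathfrak g_{\mathbb C}$. We may choose $\mu_1,\dots,\mu_n\in\mathfrak g$. Their differentials are independent on a dense open subset of $\mathbb R^{2n}$. By dimension, $\mathfrak g$ induces the full real affine algebra. The normal form argument now applies over $\mathbb R$ at every point of that subset. $\square$

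## A.4 The Error Floor

We use Nagano's theorem (1966). For a Lie algebra of analytic vector fields, the points reachable from a given point by composing flows form a connected immersed submanifold. Its dimension is that of the span of the fields at the given point.

*Proof of Theorem 4.4.* By Nagano's theorem and Theorem 4.2, $F$ takes values in a connected immersed submanifold $O$ with $\dim O\le2nN-(N-2)$.

Suppose the conclusion fails. The $(N-2)$-nd largest absolute coordinate of $F(\mathbf y)-\mathbf y$ is a continuous function on $C$, everywhere less than $\rho$. By compactness it is at most some $\rho'<\rho$. Let $\eta(\mathbf y)$ be $F(\mathbf y)-\mathbf y$ with each coordinate clipped to $[-\rho',\rho']$, and put $\widetilde F(\mathbf y)=\mathbf y+\eta(\mathbf y)$.

The vector $\widetilde F(\mathbf y)$ differs from $F(\mathbf y)$ in at most $N-3$ coordinates. Hence
$$\widetilde F(C)\subset\bigcup_{|J|=N-3}\big(O+\mathbb R^J\big),$$
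where $\mathbb R^J$ denotes a coordinate subspace. Each set in this finite union is a smooth image of a second-countable manifold of dimension less than $2nN$. So $\widetilde F(C)$ has measure zero.

On the other hand, let $\|\mathbf w-\mathbf z\|_\infty\le\rho-\rho'$. The continuous map $\mathbf y\mapsto\mathbf w-\eta(\mathbf y)$ sends $C$ into $C$. By Brouwer's theorem it has a fixed point, at which $\widetilde F(\mathbf y)=\mathbf w$. Thus $\widetilde F(C)$ contains a cube of positive volume, a contradiction. $\square$

*Proof of Corollary 4.5.* Choose $N=n+2$ distinct points $z_i\in K$. Choose $\rho_0>0$ and smooth cutoffs $\chi_i$ with disjoint compact supports, such that $\chi_i=1$ near $z_i+[-\rho_0,\rho_0]^{2n}$.

For $\rho\le\rho_0$ and $\mathbf y\in C$, let $\ell_i$ be the linear Hamiltonian with constant vector field $(y_i-z_i)/T$, and set $H_{\mathbf y}=\sum_i\chi_i\ell_i$. Its flow carries $z_i$ along a segment and reaches $y_i$ at time $T$. The Hamiltonian $H_{\mathbf y}$ depends linearly on $\mathbf y-\mathbf z$. So there is $\rho>0$, depending only on $n,s,R,T$ and $K$, for which every $H_{\mathbf y}$ lies in $\mathcal H_{R,s}$.

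The map $F(\mathbf y)=\big(\mathcal W_{\mathbf g(H_{\mathbf y})}(z_i)\big)_{i\le N}$ is continuous, because flows depend continuously on parameters. Theorem 4.4 gives $\mathbf y$ and $i$ with $\|F_i(\mathbf y)-y_i\|\ge\rho$. Take $c=\rho$. $\square$
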